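# The exact curvature threshold for damped BFGS updates in an interior point method for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kato, Yabe and Yamashita proved global convergence of an interior point method for nonlinear semidefinite programming, assuming bounded Hessian approximations. We study how far this assumption can be removed for Powell's damped BFGS update with a fixed barrier parameter. Let $\rho$ measure the negative curvature of the Lagrangian relative to the barrier and penalty part of the Newton matrix, which we assume positive definite. If the Lagrangian is concave, the primal iterates are bounded and the Armijo parameter is below $1/2$, then $\rho<1/\sqrt5$ implies R-linear convergence, in every dimension and from every positive definite initial matrix. The constant is optimal problem by problem. Near every nondegenerate minimizer of the barrier penalty function with $\rho>1/\sqrt5$, in two or more variables, a suitable initial matrix causes convergence to nonstationary points from an open set of starting points. An example shows that the method can also fail at $\rho=1/\sqrt5$.

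**Keyword.** Nonlinear semidefinite programming, Shifted barrier KKT conditions, Damped BFGS update, Global convergence, Sharp threshold

## 1 Introduction

This paper concerns the nonlinear semidefinite programming (SDP) problem

$$\min\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad X(x)\succeq0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $X:\mathbf R^n\to\mathbf S^p$ are twice continuously differentiable, and $\mathbf S^p$ is the space of symmetric $p\times p$ matrices.

Yamashita, Yabe and Harada [14] gave a primal-dual interior point method for (1.1). Kato, Yabe and Yamashita [6], building on [13], shifted the equality constraints and obtained a differentiable merit function. Yamakawa and Yamashita [12] gave another merit function for the shifted conditions. The convergence theorem of [6] assumes that the Newton matrices are bounded. Remark 3.2 of [6] suggests the quasi-Newton formula of [14], which is Powell's damped BFGS update [10]. For this update, boundedness is an assumption about the outcome of the algorithm.

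Convergence without such an assumption is known mainly for convex problems. Powell [9] and Byrd and Nocedal [2] treated unconstrained problems, and Armand, Gilbert and Jan-Jégou [1] treated an interior point method. Dai [3] and Mascarenhas [8] constructed nonconvex functions on which the unconstrained BFGS method fails. Powell [11] estimated the rate of the damped update in sequential quadratic programming, assuming that the iterates converge, and Gao and Goldfarb [5] noted that this update lacks a global convergence proof. Mannel, Aggrawal and Modersitzki [7] handled nonconvex structured problems by safeguarding a limited memory update. The work closest to our negative results is that of Diehl, Jarre and Vogelbusch [4]. They showed that bounded positive semidefinite Hessian approximations can destroy superlinear convergence under conic constraints.

We identify the amount of negative curvature at which convergence itself is lost. Let $\delta\in(0,1)$ be the damping constant; Powell's value is $0.2$. Fix the barrier parameter, and let $\rho$ be the relative curvature (2.2), which is defined where the derivative of $(g,X)$ is injective.

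1. For a concave Lagrangian, bounded primal iterates and an Armijo parameter below $1/2$, the condition $\rho<\sqrt\delta$ gives R-linear convergence with no bound on the matrices (Theorem 3.1).
2. If $n\ge2$, local convergence fails for a suitable initial matrix at every shifted barrier KKT point with $\sqrt\delta<\rho<1$. No choice of step sizes in $(0,1]$ repairs this (Theorem 4.1).
3. The shift alone can cause failure, already at $\rho=\sqrt\delta$ (Theorem 4.2).

Theorem 3.2 gives a partial extension of the first result, with the same constant, to indefinite Hessians. The use of traces and determinants to study BFGS matrices comes from [9, 2]. Our potential functions involve the gradient as well as the matrix.

Section 2 states the algorithm. Section 3 proves convergence below the threshold, and Section 4 proves that the threshold is exact.

We write $\langle U,V\rangle=\operatorname{tr}(UV^T)$, and $\|\cdot\|_F$ for the Frobenius norm. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors and tuples, and the spectral norm of matrices. For an inner product $(\cdot,\cdot)$ with norm $|\cdot|$, the exterior product has the norm $|\xi\wedge\zeta|^2=|\xi|^2|\zeta|^2-(\xi,\zeta)^2$. The positive constants $c$ and $K$ may change from line to line.

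## 2 Optimality conditions and algorithm with the damped BFGS update

### 2.1 Shifted barrier KKT conditions and relative curvature

Fix $\mu>0$. Let $w=(x,y,Z)$ and $L(w)=f(x)-y^Tg(x)-\langle X(x),Z\rangle$. We call $w$ an interior point if $X(x)\succ0$ and $Z\succ0$. An interior point is a shifted barrier KKT (SBKKT) point if

$$r(w,\mu):=(\nabla_xL(w),\ g(x)+\mu y,\ X(x)Z-\mu I)=0.$$

The outer algorithm of [6] reduces $\mu$ once the inner algorithm achieves $\|r(w,\mu)\|\le M_c\mu$, where $M_c>0$ is given. The inner algorithm uses the merit function $\Phi=F+\nu F_{PD}$, where $\nu>0$ and

$$F(x)=f(x)+\frac{\|g(x)\|^2}{2\mu}-\mu\log\det X(x),$$

$$F_{PD}(w)=\frac12\|g(x)+\mu y\|^2+\log\frac{\langle X,Z\rangle/p+\|Z^{1/2}XZ^{1/2}-\mu I\|_F^2}{\det(XZ)^{1/p}}.$$

The squared Frobenius norm equals $\operatorname{tr}((XZ-\mu I)^2)$, so $\Phi$ is $C^2$ at interior points. Put

$$\bar w(x)=(x,\,-g(x)/\mu,\ \mu X(x)^{-1}),\qquad e(w)=\|w-\bar w(x)\|.$$

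By [6, Lemma 3.2], $F_{PD}\ge0$, with equality exactly when $e(w)=0$. Since $\nabla F(x)=\nabla_xL(\bar w(x))$, the SBKKT points are the points $\bar w(x)$ with $\nabla F(x)=0$. Differentiating again gives $\nabla^2F(x)=C(x)-W(x)$, where

$$W(x)=-\nabla_x^2L(\bar w(x)),\qquad d^TC(x)d=\mu\Big\|X^{-1/2}\Big(\sum_id_iA_i\Big)X^{-1/2}\Big\|_F^2+\frac{\|\nabla g^Td\|^2}{\mu} \tag{2.1}$$

and $A_i=\partial X/\partial x_i$. Thus $C(x)\succ0$ exactly when the derivative of $(g,X)$ is injective. In that case we define

$$\rho(x)=\max_{d\ne0}\frac{d^TW(x)d}{d^TC(x)d}. \tag{2.2}$$

Note that $\rho(x)<1$ is equivalent to $\nabla^2F(x)\succ0$.

### 2.2 Algorithm SDPLS-BFGS

Let $T$ be a nonsingular matrix such that $\widetilde X=TXT^T$ and $\widetilde Z=T^{-T}ZT^{-1}$ commute. With $(P\odot Q)U=(PUQ^T+QUP^T)/2$, set

$$\mathcal H=(T^T\odot T^T)(\widetilde X\odot I)^{-1}(\widetilde Z\odot I)(T\odot T),\qquad H_{ij}=\langle A_i,\mathcal HA_j\rangle.$$

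These depend on $T$ only through $T^TT$. At the iterate $w_k$, write

$$h_k=\nabla F(x_k),\qquad e_k=e(w_k),\qquad C_k=H_k+\mu^{-1}\nabla g(x_k)\nabla g(x_k)^T.$$

The Newton direction $\Delta w_k=(d_k,\Delta y_k,\Delta Z_k)$ of [6] is given by

$$\begin{aligned}
(G_k+C_k)d_k&=-h_k,\\
y_k+\Delta y_k&=-\mu^{-1}\big(g(x_k)+\nabla g(x_k)^Td_k\big),\\
Z_k+\Delta Z_k&=\mu X_k^{-1}-\mathcal H_k\Delta X_k,
\end{aligned} \tag{2.3}$$

where $\Delta X_k=\sum_i(d_k)_iA_i(x_k)$. Let $D_k$ be the derivative of $\Phi$ at $w_k$ along $\Delta w_k$.

**Algorithm SDPLS-BFGS**

**Step 0.** (Initialization) Choose an interior point $w_0$, a matrix $G_0\succ0$, $\nu>0$ and $\gamma,\beta,\varepsilon_0,\delta\in(0,1)$. Set $k=0$.

**Step 1.** (Newton direction) Choose $T_k$ as above and solve (2.3).

**Step 2.** (Step size) Let $\bar\alpha_k$ be the largest $\alpha\le1$ with $Z_k+\alpha\Delta Z_k\succeq(1-\gamma)Z_k$ and, if $X$ is affine, $X_k+\alpha\Delta X_k\succeq(1-\gamma)X_k$. Let $\alpha_k$ be the first $\alpha$ among $\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\dots$ for which

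$$X(x_k+\alpha d_k)\succ0,\qquad \Phi(w_k+\alpha\Delta w_k)\le\Phi(w_k)+\varepsilon_0\alpha D_k.$$

**Step 3.** (Update) Set $w_{k+1}=w_k+\alpha_k\Delta w_k$, $s_k=x_{k+1}-x_k$ and $q_k=\nabla_xL(w_{k+1})-\nabla_xL(x_k,y_{k+1},Z_{k+1})$. Compute $G_{k+1}$ by (2.4), or keep $G_k$ if $s_k=0$. Increase $k$ and return to Step 1. □

We omit the stopping test in order to study the infinite sequence. Without the index $k$, and with $a=s^TGs$, the damped update is

$$G_+=G-vv^T+\hat v\hat v^T,\qquad v=\frac{Gs}{\sqrt a},\qquad \hat v=\frac{\hat q}{\sqrt{s^T\hat q}},\qquad \hat q=\theta q+(1-\theta)Gs. \tag{2.4}$$

Here $\theta=1$ if $s^Tq\ge\delta a$, and $\theta=(1-\delta)a/(a-s^Tq)$ otherwise. We use the standard facts

$$s^T\hat q=\max\{\delta a,s^Tq\},\qquad G_+\succ0,\qquad G_+s=\hat q,\qquad \det G_+=\frac{s^T\hat q}{a}\det G.$$

The matrix $G-vv^T$ is positive semidefinite and annihilates $s$. Expanding the exterior product gives the identity from which the constant $\sqrt\delta$ arises:

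$$\hat v\wedge(q-Gs)=\sqrt{\frac{a}{s^T\hat q}}\ v\wedge q. \tag{2.5}$$

We also have $q_k=-W_ks_k$, where

$$W_k=-\int_0^1\nabla_x^2L(x_k+ts_k,y_{k+1},Z_{k+1})\,dt.$$

The algorithm is invariant under affine changes of $x$ when $G_k$ is transformed as a quadratic form.

### 2.3 Estimates that do not depend on the size of $G_k$

**Lemma 2.1.** *Let $w_k$ range over a compact set of interior points. The following hold uniformly in $G_k\succ0$ and $T_k$.*

(i) *$C_k\succeq cC(x_k)$, $C_k=C(x_k)+O(e_k)$ and $\Delta w_k=O(\|d_k\|+e_k)$.*

(ii) *$D_k\le-d_k^T(G_k+C_k)d_k-ce_k^2$.*

(iii) *If $0<\alpha\le1$ and $\alpha\|d_k\|$ is sufficiently small, then*

$$e(w_k+\alpha\Delta w_k)\le(1-\alpha)e_k+K\alpha\|d_k\|(e_k+\|d_k\|).$$

*Proof.* Let $\lambda_i$ and $z_i$ be the eigenvalues of $\widetilde X$ and $\widetilde Z$ in a common orthonormal eigenbasis. In this basis $(\widetilde X\odot I)^{-1}(\widetilde Z\odot I)$ multiplies the $(i,j)$ entry by

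$$\frac{z_i+z_j}{\lambda_i+\lambda_j}=\frac1{\lambda_i\lambda_j}\cdot\frac{\lambda_j(\lambda_iz_i)+\lambda_i(\lambda_jz_j)}{\lambda_i+\lambda_j}.$$

Hence $\mathcal H$ is self-adjoint and lies between $\lambda_{\min}(XZ)$ and $\lambda_{\max}(XZ)$ times $X^{-1}\odot X^{-1}$. In particular, $\mathcal H_k=\mu X_k^{-1}\odot X_k^{-1}+O(e_k)$. This gives (i), and also

$$\Delta w_k=\bar w(x_k)-w_k+\bar w'(x_k)d_k+O(e_k\|d_k\|).$$

Since $\bar w$ is $C^2$, (iii) follows.

Lemma 3.6 of [6] states that, with $V=Z_k^{1/2}X_kZ_k^{1/2}$,

$$D_k\le-d_k^T(G_k+C_k)d_k-\frac{\nu\|V-\mu I\|_F^2}{\operatorname{tr}V/p+\|V-\mu I\|_F^2}-\nu\|g(x_k)+\mu y_k\|^2.$$

This implies (ii), because $\|V-\mu I\|_F=\|X_k^{1/2}(Z_k-\mu X_k^{-1})X_k^{1/2}\|_F$. □

The next lemma keeps the iterates near a solution without using the line search.

**Lemma 2.2.** *Let $w^*=\bar w(x^*)$ be an SBKKT point with $C(x^*)\succ0$ and $\rho(x^*)<1$, and let $R=\|w_0-w^*\|$ be sufficiently small. Allow arbitrary $G_j\succ0$ and $\alpha_j\in(0,1]$. If $F(x_j)\le F(x_0)$ for all $j\le k$, then*

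$$\|w_j-w^*\|\le KR,\qquad e_j\le e_0+KR^2\qquad(j\le k+1).$$

*Neither $K$ nor the required smallness of $R$ depends on $k$, $G_j$, $T_j$ or $\alpha_j$.*

*Proof.* Take a closed ball of interior points about $w^*$ on which $F$ is strongly convex, and such that $C_j\succeq C(x^*)/2$ whenever $w_j$ lies in the ball. Suppose that $w_0,\dots,w_j$ lie in it, where $j\le k$.

For $i\le j$, the inequality $F(x_i)\le F(x_0)$ gives $x_i-x^*=O(R)$, and hence $d_i=O(R)$. For small $R$, Lemma 2.1 (iii) yields $e_{i+1}\le(1-\alpha_i/2)e_i+\alpha_iO(R^2)$. Thus $e_{j+1}\le\max\{e_0,KR^2\}$. Since $e_0=O(R)$, we obtain $w_{j+1}-w^*=O(R)$, so $w_{j+1}$ also lies in the ball. The claim follows by induction. □

## 3 Global convergence below the threshold

We use the following assumptions. The proof of Lemma 3.1 shows that, under (B1), every accumulation point satisfies $X(x)\succ0$.

**Assumptions**

(B1) The sequence $\{x_k\}$ is bounded.

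(B2) $C(x)\succ0$ at every accumulation point $x$ of $\{x_k\}$.

(B3) For every such $x$, we have $\nabla_x^2L\preceq0$ in a neighborhood of $\bar w(x)$.

Assumption (B3) holds, for example, if $f$ is concave, $g$ is affine and $X$ is convex with respect to the semidefinite order.

### 3.1 Acceptance of unit steps

**Lemma 3.1.** *Suppose that (B1) and (B2) hold.*

(i) *The sequence $\{w_k\}$ lies in a compact set of interior points, $\Delta w_k\to0$ and $e_k\to0$. Moreover, $C_k-C(x_k)\to0$ and $W_k-W(x_k)\to0$.*

(ii) *Suppose also that $W(x)\succeq-\rho_0C(x)$ at every accumulation point, where $0\le\rho_0<1-2\varepsilon_0$. Then $\alpha_k=1$ for all large $k$, and*

$$h_k=-(G_k+C_k)s_k,\qquad h_{k+1}=q_k-G_ks_k+o(\|s_k\|). \tag{3.1}$$

*Proof.* (i) The values $\Phi(w_k)$ do not increase, $F_{PD}\ge0$, and $F(x_k)$ is bounded below by (B1). Hence both $F(x_k)$ and $F_{PD}(w_k)$ are bounded above. The first bound gives $\det X_k\ge c$. The second shows that $y_k$ is bounded and that $V=Z_k^{1/2}X_kZ_k^{1/2}$ satisfies

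$$c\le\operatorname{tr}V/p+\|V-\mu I\|_F^2\le K(\det V)^{1/p}\le K\operatorname{tr}V/p.$$

Thus $V$ and $V^{-1}$ are bounded, which proves compactness.

By (B2) and Lemma 2.1, for large $k$ we have $C_k\succeq cI$, the directions $\Delta w_k$ are bounded, and

$$D_k\le-c(\|\Delta w_k\|^2+e_k^2). \tag{3.2}$$

Since $\Phi$ is $C^2$, all step sizes below a fixed positive number pass the tests of Step 2. The numbers $\bar\alpha_k$ are also bounded away from zero, and hence so are the $\alpha_k$. As $\Phi(w_k)$ converges, $D_k\to0$. The remaining assertions follow from (3.2) and Lemma 2.1 (i).

(ii) By (i), $\bar\alpha_k=1$ for large $k$. Taylor's theorem and (2.3) give

$$\nabla F(x_k+d_k)=-(G_k+W(x_k))d_k+o(\|d_k\|). \tag{3.3}$$

Consequently,

$$\nabla F(x_k+d_k)^Td_k\le\rho_0d_k^TC_kd_k+o(\|d_k\|^2)\le(\rho_0+o(1))|D_k|.$$

The gradient of $F_{PD}$ vanishes at the points $\bar w(x)$, so Lemma 2.1 (iii) gives $\nabla F_{PD}(w_k+\Delta w_k)=o(\|d_k\|)$. The trapezoidal rule and (3.2) now yield

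$$\Phi(w_k+\Delta w_k)-\Phi(w_k)\le\tfrac12(1-\rho_0)D_k+o(|D_k|)\le\varepsilon_0D_k.$$

Thus $\alpha_k=1$ for large $k$, and (3.1) follows from (3.3). □

### 3.2 A potential function for the damped update

For $G,C\succ0$ and $\tau>0$, define

$$\Gamma(G,C)=\det(I+C^{-1}G),\qquad \Psi(h,G,C)=\Gamma(G,C)^{1+\tau}\,h^T(G+C)^{-1}h.$$

Since $\Gamma(G,C)\ge1+\lambda_{\max}(C^{-1}G)$, we have

$$\Psi(h,G,C)\ge h^TC^{-1}h. \tag{3.4}$$

Thus $\Psi$ controls the gradient however large $G$ becomes.

**Lemma 3.2.** *Let $0\le\rho<\sqrt\delta$. There are $\tau>0$ and $\vartheta\in(0,1)$, depending only on $\rho$ and $\delta$, with the following property. Let $G,C\succ0$, $0\preceq W\preceq\rho C$, $s\ne0$ and $q=-Ws$. Then the update (2.4) satisfies*

$$\Gamma(G_+,C)\le(1+2/\delta)\,\Gamma(G,C),$$

$$\Psi(q-Gs,\,G_+,\,C)\le\vartheta\,\Psi(-(G+C)s,\,G,\,C).$$

*Proof.* By a change of variables we may take $C=I$. Put $b=\|s\|^2$ and $N=I+G-vv^T\succeq I$, and use the inner product $(\xi,\zeta)=\xi^TN^{-1}\zeta$. Then

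$$\Gamma:=\Gamma(G,I)=(1+|v|^2)\det N,\qquad \Gamma_+:=\Gamma(G_+,I)=(1+|\hat v|^2)\det N.$$

With $\omega=s^TWs\ge0$, we have $|q|^2\le\|q\|^2\le\rho\omega\le\rho^2b$. The update is damped, so $s^T\hat q=\delta a$ and $\theta=(1-\delta)a/(a+\omega)$.

Let $E=a+b$ and $E_+=(q-Gs)^T(I+G_+)^{-1}(q-Gs)$. The two values of $\Psi$ in the statement are $\Gamma_+^{1+\tau}E_+$ and $\Gamma^{1+\tau}E$. The Sherman–Morrison formula and (2.5) give

$$\begin{aligned}
\frac{\Gamma_+E_+}{\det N}&=|q-Gs|^2+|\hat v\wedge(q-Gs)|^2\\
&=a|v|^2-2\sqrt a\,(v,q)+|q|^2+\delta^{-1}\big(|v|^2|q|^2-(v,q)^2\big)\\
&=\big(a+\delta^{-1}|q|^2\big)(\delta+|v|^2)-\delta^{-1}\big((v,q)+\delta\sqrt a\big)^2.
\end{aligned}$$

Therefore

$$\frac{\Gamma_+E_+}{\Gamma E}\le\frac{a+(\rho^2/\delta)b}{a+b}\cdot\frac{\delta+|v|^2}{1+|v|^2}\le1. \tag{3.5}$$

Next, $\theta|q|/\sqrt a\le\sqrt{a\omega}/(a+\omega)\le1$, so that

$$|\hat v|\le\delta^{-1/2}\big((1-\theta)|v|+1\big). \tag{3.6}$$

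This proves the bound on $\Gamma_+$.

If $b/(a+b)\to0$, then $1-\theta\to\delta$. By (3.6), there is therefore $\eta>0$, depending only on $\delta$, such that

$$\frac b{a+b}<\eta\ \text{ and }\ |v|>\frac1\eta\quad\Longrightarrow\quad\frac{\Gamma_+}{\Gamma}\le\frac{1+\delta}2.$$

In all other cases, the middle expression in (3.5) is at most a constant $\vartheta_0<1$. Choose $\tau>0$ with $\vartheta_0(1+2/\delta)^\tau<1$. The lemma then holds with

$$\vartheta=\max\big\{\vartheta_0(1+2/\delta)^\tau,\ ((1+\delta)/2)^\tau\big\}.\qquad\square$$

### 3.3 Convergence to an SBKKT point

**Theorem 3.1.** *Suppose that (B1)–(B3) hold, $\varepsilon_0<1/2$, and $\rho(x)<\sqrt\delta$ at every accumulation point $x$. Then $\{w_k\}$ converges R-linearly to an SBKKT point, whatever the initial matrix $G_0\succ0$.*

*Proof.* Lemma 3.1 applies with $\rho_0=0$. If $h_k=0$ for some $k$, then $x_k$ never moves again, and the next unit step reaches an SBKKT point. Assume therefore that all $s_k$ are nonzero.

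The set of accumulation points is compact. Hence there is $\rho<\sqrt\delta$ such that $0\preceq W_k\preceq\rho C_k$ for all large $k$. Take $\tau$ and $\vartheta$ from Lemma 3.2, and put $\Psi_k=\Psi(h_k,G_k,C_k)$.

Let $\xi_k=o(\|s_k\|)$ be the error term in (3.1). Since $\Psi_k\ge\Gamma(G_k,C_k)^{1+\tau}s_k^TC_ks_k$, the first inequality of Lemma 3.2 gives $\Psi(\xi_k,G_{k+1},C_k)=o(\Psi_k)$. The function $\Psi^{1/2}$ is a norm in its first argument. Thus the second inequality gives

$$\Psi(h_{k+1},G_{k+1},C_k)\le(\vartheta+o(1))\Psi_k.$$

For large $k$ we have $(1+t_k)^{-1}C_k\preceq C_{k+1}\preceq(1+t_k)C_k$ with $t_k\to0$. Replacing $C_k$ by $C_{k+1}$ therefore multiplies $\Psi$ by at most $(1+t_k)^{n(1+\tau)+1}$, regardless of $G_{k+1}$. Hence $\Psi_{k+1}\le(\vartheta+o(1))\Psi_k$.

By (3.4), $h_k\to0$ R-linearly. Finally, $s_k=O(\|h_k\|)$, and $e_{k+1}=O(\|s_k\|)$ by Lemma 2.1 (iii). This proves the theorem. □

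**Corollary 3.1.** *Let $w^*=\bar w(x^*)$ be an SBKKT point with $C(x^*)\succ0$ and $\rho(x^*)<\sqrt\delta$. Suppose that $\nabla_x^2L\preceq0$ near $w^*$ and $\varepsilon_0<1/2$. Then $w^*$ has a neighborhood from which the algorithm converges R-linearly to $w^*$ for every $G_0\succ0$.*

*Proof.* We have $h_k^Ts_k\le-s_k^TC_ks_k$. If $w_k$ and $w_{k+1}$ are near $w^*$, then $\nabla^2F\preceq2C_k$ between $x_k$ and $x_{k+1}$, so $F(x_{k+1})\le F(x_k)$. By Lemma 2.2 and induction, the iterates stay near $w^*$. Theorem 3.1 applies, and $w^*$ is the only nearby SBKKT point. □

Concavity was essential for (3.6). For indefinite Hessians we prove a weaker statement with the same constant. It excludes false convergence along a path of finite length, which is the type of failure in Theorem 4.1.

**Theorem 3.2.** *Let $f$, $g$ and $X$ have locally Lipschitz second derivatives. Suppose that $\sum_k\|s_k\|<\infty$, and that the limit $x^*$ of $\{x_k\}$ satisfies $C(x^*)\succ0$ and*

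$$-\rho C(x^*)\preceq W(x^*)\preceq\rho C(x^*),\qquad 0\le\rho<\min\{\sqrt\delta,\,1-2\varepsilon_0\}.$$

*Then $\{w_k\}$ converges to an SBKKT point.*

*Proof.* Lemma 3.1 applies, so it suffices to show that $\nabla F(x^*)=0$. Suppose otherwise, and consider large $k$. After a slight increase of $\rho$, the two-sided bound holds at $x_k$. By (3.1), $G_ks_k\to-\nabla F(x^*)\ne0$. Thus $a_k=O(\|s_k\|)$, the norm of $v$ is of exact order $a^{-1/2}$, and $\hat v=O(a^{-1/2})$.

Put $B_k=\nabla^2F(x_k)\succeq cI$, and use the inner product $(\xi,\zeta)=\xi^TB_k^{-1}\zeta$ at step $k$. Define $\Xi_k=\sum_i|\xi_i\wedge h_k|^2$, where $G_k=\sum_i\xi_i\xi_i^T$. This number does not depend on the decomposition. We take a decomposition consisting of $v$ and of vectors $\xi$ with $\xi^Ts=0$. The update only replaces $v$ by $\hat v$.

First consider a vector $\xi$ with $\xi^Ts=0$. For $\tilde h=h_k+B_ks$ we have $(\xi,\tilde h)=(\xi,h_k)$ and

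$$|\tilde h|^2=|h_k|^2+2h_k^Ts+s^TB_ks\le|h_k|^2-c\|s\|^2.$$

Since $h_{k+1}=\tilde h+O(\|s\|^2)$, Young's inequality gives

$$|\xi\wedge h_{k+1}|^2\le(1+\|s\|)|\xi\wedge\tilde h|^2+K\|s\|^3|\xi|^2\le(1+\|s\|)|\xi\wedge h_k|^2. \tag{3.7}$$

Now consider $v$. The Euclidean projection $s^0$ of $s$ onto the hyperplane $\Pi=\{d:v^Td=0\}$ satisfies $s-s^0=O(a)$. For any $\zeta$, the number $|v\wedge\zeta|/|v|$ is the norm of the functional $d\mapsto\zeta^Td$ on $\Pi$, where $\Pi$ carries the norm $(d^TB_kd)^{1/2}$. Diagonalize the restrictions of the forms $C(x_k)$ and $W(x_k)$ to $\Pi$ simultaneously. This also diagonalizes $B_k$, and shows that

$$Y:=|v\wedge C(x_k)s^0|\ge c\|s^0\|/\sqrt a,\qquad |v\wedge W(x_k)s^0|\le\rho Y.$$

By (2.5), (3.1) and $v\wedge h_k=-v\wedge C_ks$, it follows that

$$|\hat v\wedge h_{k+1}|\le\big(\rho/\sqrt\delta+o(1)\big)Y+K\sqrt a,\qquad (1-o(1))Y\le|v\wedge h_k|+K\sqrt a.$$

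As $\rho<\sqrt\delta$, Young's inequality yields

$$|\hat v\wedge h_{k+1}|^2\le|v\wedge h_k|^2-c\|s\|^2/a+Ka. \tag{3.8}$$

Passing from $B_k$ to $B_{k+1}$ changes each squared norm by a factor $1+O(\|s_k\|)$. Hence (3.7) and (3.8) give

$$\Xi_{k+1}\le(1+K\|s_k\|)(\Xi_k+Ka_k)-c\|s_k\|^2/a_k.$$

The sequences $\|s_k\|$ and $a_k$ are summable, so $\|s_k\|^2/a_k\to0$. It follows that $\theta\to1-\delta$ and $\hat v=(\sqrt\delta+o(1))v+o(1)$. Since $\|v\|\to\infty$, we obtain $\operatorname{tr}G_{k+1}-\operatorname{tr}G_k\to-\infty$. This contradicts $G_k\succ0$. □

## 4 Failure of convergence at and above the threshold

### 4.1 Failure near every SBKKT point with $\sqrt\delta<\rho<1$

Let $w^*=\bar w(x^*)$ be an SBKKT point with $C(x^*)\succ0$, and put $\rho=\rho(x^*)$. Choose affine coordinates in which

$$x^*=0,\qquad C(0)=I,\qquad W(0)\ell=\rho\ell,\qquad\ell=(0,\dots,0,1)^T.$$

We write $x'$ for the first $n-1$ components of $x$. No concavity is assumed in this subsection.

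**Theorem 4.1.** *Let $n\ge2$, $\sqrt\delta<\rho<1$ and $0<\kappa<1/2$. There are $\eta>0$ and a neighborhood $U$ of $w^*$ with the following property. Let*

$$G_0=\operatorname{diag}(\eta^{-1},\dots,\eta^{-1},\eta),\qquad w_0\in U,\qquad\min\{\|x_0'\|,|\ell^Tx_0|\}>\kappa\|x_0\|.$$

*Then, for arbitrary step sizes $\alpha_k\in(0,1]$, all iterates are interior points, $\sum_k\|s_k\|<\infty$ and $\|x_k\|\ge\kappa\|x_0\|/2$. The limit of $\{x_k\}$ is not a stationary point of $F$. With the step sizes of Step 2, $\|G_k\|\to\infty$.*

*Proof.* In this proof, constants may depend on the problem, $\delta$ and $\kappa$, but not on $\eta$, $w_0$, the indices, the scalings or the step sizes. The symbol $o(1)$ refers to $\eta\to0$, with the same uniformity.

Given $\eta$, choose $U$ so small that the region provided by Lemma 2.2 consists of interior points, and that in it

$$C_j=I+O(\eta),\qquad W_j=W(0)+O(\eta),\qquad\nabla^2F=I-W(0)+O(\eta)\succ0. \tag{4.1}$$

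After a reflection, we may assume $\ell^Tx_0<0$. Put

$$u_j=d_j/\|d_j\|,\qquad\omega_j=u_j^TG_ju_j,\qquad S_k=\omega_0+\dots+\omega_k.$$

For small $\eta$, we show by induction on $k$ that $S_k\le\sqrt\eta$ and

$$F(x_j)\le F(x_0),\quad d_j\ne0,\quad\|u_j'\|\le2\sqrt\eta,\quad\ell^Tu_j>0\qquad(j\le k). \tag{4.2}$$

Since $(G_0+C_0)^{-1}=\ell\ell^T+O(\eta)$, we have $d_0=-(1-\rho)(\ell^Tx_0)\ell+O(\eta\|x_0\|)$. Thus $u_0=\ell+O(\eta)$ and $\omega_0=O(\eta)$, which settles $k=0$.

Assume the claim for $k$. By Lemma 2.2, the estimates (4.1) apply up to $w_{k+1}$. In particular,

$$F(x_{k+1})-F(x_k)\le\big(-1+\tfrac12(1-\rho)+o(1)\big)\|s_k\|^2<0.$$

The rest of the induction step has three parts.

*(a) The matrices are almost increasing.* For $j\le k$ we have $u_j^TW_ju_j=\rho+o(1)>0$. The update is therefore damped, $\theta_j=O(\omega_j)$, and

$$\hat v_j=\delta^{-1/2}(1-\theta_j)v_j+O(\sqrt{\omega_j}).$$

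Apply $(\xi+\zeta)(\xi+\zeta)^T\succeq(1-t)\xi\xi^T-t^{-1}\zeta\zeta^T$ with $t=(1-\delta)/2$. This gives $G_{j+1}\succeq G_j+cv_jv_j^T-K\omega_jI$, and hence

$$I+G_{j+1}\succeq(1-K\omega_j)(I+G_j+cv_jv_j^T). \tag{4.3}$$

As $S_k\le\sqrt\eta$, we obtain $I+G_j\succeq(I+G_0)/2$ for $j\le k+1$. For these $j$,

$$\|u\|=1,\quad u^TG_ju\le1\quad\Longrightarrow\quad\|u'\|\le2\sqrt\eta. \tag{4.4}$$

Moreover, the $n-1$ largest eigenvalues of $G_j$ are at least $1/(4\eta)$. Since $\det G_j=\delta^j\det G_0$, the smallest eigenvalue $\sigma_j$ satisfies $\sigma_j\le K\delta^j\eta$. Applying (4.4) to its eigenvector, we find

$$(G_j+C_j)^{-1}=\ell\ell^T+o(1)\qquad(j\le k+1). \tag{4.5}$$

*(b) The components along the large eigenvalues are summable.* Let $\zeta_j$ be the projection of $u_j$ onto the invariant subspace of the $n-1$ largest eigenvalues of $G_j$, and put $M_j=(I+G_j)^{-1}$. Since $v_j=G_ju_j/\sqrt{\omega_j}$, we have

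$$v_j^TM_jv_j\le1,\qquad\|M_jv_j\|^2\ge\frac{\|\zeta_j\|^2}{4\omega_j}.$$

Inverting (4.3) by the Sherman–Morrison formula gives

$$\operatorname{tr}M_{j+1}\le\operatorname{tr}M_j-c\|\zeta_j\|^2/\omega_j+K\omega_j\qquad(j\le k).$$

Here $\operatorname{tr}M_0\le1+n\eta$ and $\operatorname{tr}M_{k+1}\ge1-\sigma_{k+1}\ge1-K\eta$. Summing, and using $2\|\zeta_j\|\le\omega_j+\|\zeta_j\|^2/\omega_j$, we obtain

$$\sum_{j\le k}\|\zeta_j\|\le K(\eta+S_k). \tag{4.6}$$

*(c) The numbers $\omega_j$ contract.* Let $j\le k$, and put $\chi_j=1-\alpha_j(1-\rho)\in[\rho,1)$. By (4.1),

$$(G_{j+1}+C_{j+1})d_{j+1}=(G_j+C_j)d_j-\alpha_j\big(I-W(0)+O(\eta)\big)d_j.$$

The secant equation is $G_{j+1}u_j=(1-\theta_j)G_ju_j-\theta_jW_ju_j$. Therefore

$$(G_{j+1}+C_{j+1})\frac{d_{j+1}}{\|d_j\|}=\frac{G_{j+1}u_j}{1-\theta_j}+\chi_j\ell+o(1). \tag{4.7}$$

By the Cauchy–Schwarz inequality, the vector $z=(G_{j+1}+C_{j+1})^{-1}G_{j+1}u_j$ satisfies

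$$z^T(G_{j+1}+C_{j+1})z\le u_j^TG_{j+1}u_j=\delta\omega_j.$$

Thus $z=o(1)$, and (4.5) and (4.7) give $d_{j+1}/\|d_j\|=\chi_j\ell+o(1)$. In particular, $d_{j+1}\ne0$ and $u_{j+1}=\ell+o(1)$. Substituting this into (4.7), we get

$$\lambda_jG_{j+1}u_{j+1}=G_{j+1}u_j+o(1),\qquad\lambda_j:=(1-\theta_j)\frac{\|d_{j+1}\|}{\|d_j\|}\ge\rho-o(1).$$

Fix $\vartheta\in(\delta/\rho^2,1)$; this is where $\rho>\sqrt\delta$ is used. Multiply the last equation by $\zeta_{j+1}^T$, and put $Q=\zeta_{j+1}^TG_{j+1}\zeta_{j+1}$. The Cauchy–Schwarz inequality gives $Q\le\sqrt{\vartheta\omega_jQ}+o(1)\|\zeta_{j+1}\|$. Since $\sqrt{\vartheta\omega_jQ}\le(\vartheta\omega_j+Q)/2$ and $\omega_{j+1}\le Q+\sigma_{j+1}$, it follows that

$$\omega_{j+1}\le\vartheta\omega_j+\sigma_{j+1}+o(1)\|\zeta_{j+1}\|.$$

Sum this over $j\le k$. Use (4.6) and, for the last index, $\|\zeta_{k+1}\|\le2\sqrt{\eta\omega_{k+1}}\le\eta+\omega_{k+1}$. The result is

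$$S_{k+1}\le K\eta+(\vartheta+o(1))S_{k+1}.$$

Hence $S_{k+1}=O(\eta)$, which is at most $\sqrt\eta$ for small $\eta$. Now (4.4) gives $\|u_{k+1}'\|\le2\sqrt\eta$, and the induction is complete.

By (4.2), $\|s_j'\|\le3\sqrt\eta\,\ell^Ts_j$ for all $j$. The sequence $\ell^Tx_k$ is increasing and bounded, so the path has finite length. Moreover,

$$\|x_k\|\ge\|x_k'\|\ge\kappa\|x_0\|-3\sqrt\eta\,(\|x_k\|+\|x_0\|),$$

which gives $\|x_k\|\ge\kappa\|x_0\|/2$. By (4.1), the origin is the only nearby stationary point of $F$. Finally, with the step sizes of Step 2, Lemma 3.1 gives $d_k\to0$. Then (2.3) forces $\|G_k\|\to\infty$. □

**Remark 4.1.** As $\kappa\to0$, the excluded starting directions shrink to a line and a hyperplane. The matrix $G_0$ becomes the identity after a linear change of variables. Since the step sizes are arbitrary in $(0,1]$, no other merit function for the backtracking prevents the failure.

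### 4.2 A regular SDP problem

The threshold can remain relevant as $\mu\to0$. For $0<\rho<1$, consider

$$\min\ x_1\quad\text{s.t.}\quad X(x)=\begin{pmatrix}x_1+\rho x_2^2&x_2\\x_2&1\end{pmatrix}\succeq0. \tag{4.8}$$

The feasible set $\{x_1\ge(1-\rho)x_2^2\}$ is convex. The solution $x=0$, $Z=\operatorname{diag}(1,0)$ is nondegenerate and strictly complementary. It satisfies the second order sufficient condition, because the curvature term $2d_2^2$ of the cone exceeds $-d^T\nabla_x^2L\,d=2\rho d_2^2$ on nonzero critical directions.

**Corollary 4.1.** *For problem (4.8) and any $M_c>0$, the following hold.*

(i) *If $\rho<\sqrt\delta$ and $\varepsilon_0<1/2$, the test $\|r(w_k,\mu)\|\le M_c\mu$ is eventually met for every $\mu>0$, every interior $w_0$ and every $G_0\succ0$.*

(ii) *If $\rho>\sqrt\delta$, then for every sufficiently small $\mu$ there are $G_0\succ0$ and a nonempty open set of starting points, with $\|x_0\|=O(\sqrt\mu)$, from which the test is never met.*

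*Proof.* Put $\phi=\det X=x_1-(1-\rho)x_2^2$. The function $F=\phi-\mu\log\phi+(1-\rho)x_2^2$ has compact level sets, so (B1) holds. At interior points, $\nabla_x^2L=\operatorname{diag}(0,-2\rho Z_{11})\preceq0$. From $C=\nabla^2F+W$ we find

$$d^TW(x)d=\frac{2\rho\mu d_2^2}{\phi},\qquad d^TC(x)d=\frac{\mu(\nabla\phi^Td)^2}{\phi^2}+\frac{2\mu d_2^2}{\phi}.$$

Thus $C(x)\succ0$ and $\rho(x)=\rho$ wherever $X(x)\succ0$. Theorem 3.1 gives (i).

For (ii), first let $\mu=1$, so that $x^*=(1,0)^T$. Among the starting points of Theorem 4.1, keep those with $R<\|x_0-x^*\|<2R$ and $e_0<R^2$, for a small fixed $R$. By that theorem and Lemma 2.2,

$$\|\nabla_xL(w_k)\|\ge\|h_k\|-Ke_k\ge cR-KR^2=:c_0>0$$

for all $k$ and all step sizes in $(0,1]$.

For $\mu<1$, let $S=\operatorname{diag}(\sqrt\mu,1)$ and substitute

$$x=\sqrt\mu\,S\hat x,\qquad Z=\mu S^{-1}\hat ZS^{-1},\qquad G=S^{-1}\hat GS^{-1},\qquad T=\hat TS^{-1}.$$

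Then $X(x)=SX(\hat x)S$ and $L(w)=\mu L(\hat w)$. Equations (2.3) and (2.4) become those for barrier parameter $1$, with the same step sizes. Hence $\|\nabla_xL(w_k)\|\ge c_0\sqrt\mu$, which exceeds $M_c\mu$ for small $\mu$. □

With Powell's value $\delta=0.2$, case (i) includes $\rho=0.4$ and case (ii) includes $\rho=0.5$.

### 4.3 Failure caused by the shift

The last example settles the boundary value of the threshold. It also shows that failure does not require an ill-conditioned $G_0$. Consider

$$\min\ -\tfrac12\|x\|^2\quad\text{s.t.}\quad g(x)=x=0,\qquad x\in\mathbf R^2, \tag{4.9}$$

with $X\equiv1$. A full Newton step for the unshifted conditions reaches $x=0$ at once. For the shifted conditions, $C(x)=I/\mu$ and $W(x)=I$, so that $\rho(x)=\mu$.

**Theorem 4.2.** *In problem (4.9), let $\sqrt\delta\le\mu<1$, $\varepsilon_0\le1/2$ and $G_0\succ0$. Let $w_0=\bar w(x_0)$, where $x_0\ne0$ is not an eigenvector of $G_0$. Then $\|x_k\|$ decreases to a positive limit, so no accumulation point is an SBKKT point.*

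*Proof.* The function $F_{PD}$ vanishes along every search line, and $\nabla^2F\preceq C_k$. Hence all step sizes equal $1$ and $\|x_k\|$ decreases. Multiply $h_k$, $G_k$, $C_k$ and $q_k$ by $\mu$, and write $\rho=\mu$ and $b=\|s\|^2$. Then

$$h=(1-\rho)x=-(G+I)s,\qquad q=-\rho s,\qquad h_+=q-Gs,\qquad1-\theta=\frac{\delta a+\rho b}{a+\rho b}.$$

Since $(G_++\rho I)s=(1-\theta)(G+\rho I)s$, the next step is

$$s_+=\frac{Ms}{1-\theta},\qquad M=(G_++I)^{-1}(G_++\rho I).$$

The eigenvalues of $M$ satisfy $\rho<m_2\le m_1<1$.

Let $\Omega=|Gs\wedge s|=|h\wedge s|$ in the Euclidean norm; by assumption $\Omega_0>0$. As $M$ commutes with $G_+$, we have $\Omega_+=m_1m_2\Omega/(1-\theta)$. The matrix $(G_++\rho I)M$ is bounded above both by $m_1(G_++\rho I)$ and by $G_++\rho^2I$. Since $s^TG_+s=\delta a\le\rho^2a$, this gives

$$(1-\theta)^2(a_++b_+)\le\min\{m_1(\delta a+\rho b),\ \rho^2(a+b)\}.$$

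Thus $t=\Omega/(a+b)$ satisfies

$$\frac{t_+}{t}\ge\max\Big\{\frac{\rho(a+b)}{a+\rho b},\ \frac{m_1(1-\theta)}{\rho}\Big\}. \tag{4.10}$$

The first entry exceeds $\rho$ by a fixed amount unless $a/b$ is small. The second is at least $1-\theta$, which is near $1$ when $a/b$ is small. Hence $t_+/t\ge\rho_1$ for a constant $\rho_1>\rho\ge\sqrt\delta$. Since $\det G_k=\delta^k\det G_0$, we obtain

$$\sum_k\frac{\det G_k}{t_k^2}<\infty. \tag{4.11}$$

Let $\xi^\perp$ denote $\xi$ rotated by a right angle. In the plane, $G=a^{-1}(\det G)s^\perp(s^\perp)^T+vv^T$. Therefore

$$J:=(h^\perp)^TGh^\perp=\Big(1+\frac{\det G}{t^2}\Big)\frac{\Omega^2}{a}.$$

By (2.5), $J_+\ge|\hat v\wedge h_+|^2=\rho^2\Omega^2/(\delta a)\ge\Omega^2/a$. Together with (4.11), this gives $J_k\ge\Omega_k^2/a_k\ge c$ for all $k$.

Suppose that $x_k\to0$. The inequalities $J\le\|G\|\|h\|^2$ and $\Omega^2\le\|h\|^2b$ then imply $\|G_k\|\to\infty$ and $a_k/b_k\to0$. Hence $m_1\to1$ and $\theta\to0$, and by (4.10) $t_k$ eventually grows geometrically. But $\|s_k\|\le\|h_k\|/t_k$, so $\|x_{k+1}\|\ge(1-1/t_k)\|x_k\|$. Since $\Omega_k>0$ ensures $x_k\ne0$, this contradicts $x_k\to0$. □

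The runs in Theorem 4.2 satisfy (B1)–(B3). Consequently, Theorem 3.1 is valid under a hypothesis $\rho(x)\le\bar\rho$ if and only if $\bar\rho<\sqrt\delta$.

## 5 Concluding remarks

For concave Lagrangians, under (B1), (B2) and $\varepsilon_0<1/2$, we have found the exact range of relative curvature in which the boundedness assumption of [6] can be dropped for the damped BFGS update. It is $\rho<\sqrt\delta$, that is, $\rho<1/\sqrt5$ for Powell's constant. In the range $\sqrt\delta<\rho<1$, the function $F$ is still locally strongly convex, yet the method can fail near every such SBKKT point when $n\ge2$.

The indefinite case is only partly settled. Theorem 4.1 applies to it in full, but Theorem 3.2 needs Lipschitz second derivatives, a two-sided curvature bound and a path of finite length. We do not know whether these restrictions can be removed.
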